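\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\T}{{\mathsf T}}
\newcommand{\result}[1]{\par\medskip\noindent\fbox{\parbox{0.98\linewidth}{#1}}\par\medskip}

\title{Identification of bilinear systems based on\\ a single generic impulse train}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many impulses characterize a nonlinear system in one noise-free experiment, when the output is sampled once per impulse. There are three main results. First, for every real-analytic control-affine system with $n$ states and almost every choice of amplitudes and pauses, no two distinguishable states give the same output in more than $2n$ samples. Any $2n+1$ samples therefore separate all distinguishable states, and in general no fewer do. Then, we show that almost every train of $2mn^2+2(m+1)n$ impulses separates all input-output maps of bilinear systems with $m$ inputs, order at most $n$ and zero initial state. Finally, we prove that this number is exact for all $m$ and $n$: with one impulse less, a nonempty open set of trains fails.
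\end{abstract}

\noindent\textbf{Key words.} bilinear systems, impulse response, identifiability, universal inputs, analytic systems, delay embedding

\noindent\textbf{AMS subject classifications.} 93B30, 93B07, 93C10, 93C27

\section{Introduction}
A linear time-invariant system with one input is characterized by its response to one impulse. Bilinear systems share much of the linear realization theory \cite{Rugh,Isidori}, but not this property. Their impulse response was computed by Cruz Varona and Gebhart \cite{CVG}, who also pointed out that its Laplace transform does not describe the input-output behavior. Building on \cite{Juang}, it was shown in \cite{SWM} that one pulse does not identify a generic bilinear system, whereas the family of pulses of all widths does.

Single inputs that separate all distinguishable states, called \emph{universal inputs}, were obtained for bilinear systems in \cite{GI} and for analytic systems in \cite{Sussmann}, and were studied further in \cite{WS,ABGSS}. These theorems use the entire output signal. Finite counts are known in two other settings. Sontag \cite{Sontag} proved that $2r+1$ generic measurements separate the distinguishable members of an analytic family with $r$ parameters, if the system is restarted for every measurement. The embedding theorems of Takens and Aeyels \cite{Takens,Aeyels}, and their forced version \cite{SBDH}, need only $2n+1$ samples of one trajectory. They hold for generic systems, however, and give no guarantee for a prescribed one. For bilinear and switched systems, the single-trajectory methods of \cite{PB,SJFD} use exponentially many data. Recently, a zero-one law for single experiments was proved for linearly parametrized models \cite{BHOT}.

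Consider a bilinear system of order $n$ with $m$ inputs and $p$ outputs,
\begin{equation}\label{eq:bil}
\dot x=Ax+\sum_{j=1}^m u_jN_jx+Bu,\qquad x(0)=0,\qquad y=Cx,
\end{equation}
and, more generally, a real-analytic system on an $n$-dimensional manifold $M$,
\begin{equation}\label{eq:an}
\dot x=f(x)+\sum_{j=1}^m u_jg_j(x),\qquad y=h(x)\in\R^p.
\end{equation}
The vector fields in \eqref{eq:an} need not be complete. Each output of \eqref{eq:bil} depends on
\begin{equation}\label{eq:D}
D=D(n):=mn^2+(m+1)n
\end{equation}
essential parameters. All measurements are assumed to be exact.

In this paper, we show that \emph{one generic train of impulses} takes over the role of the single impulse. For every system \eqref{eq:an}, any $2n+1$ samples of the response to almost every train separate all distinguishable states (Theorem~\ref{thm:an}). Sontag's count for an unknown initial state thus holds without restarts, and the count of Takens holds without genericity of the system. For the class of all systems \eqref{eq:bil} of order at most $n$, the number of impulses that makes almost every train sufficient is exactly $2D$ (Theorems~\ref{thm:bil} and~\ref{thm:sharp}). If the train only has to identify the one system under test, then $D+n$ impulses suffice, and $D+1$ if $m=1$ (Theorem~\ref{thm:one}).

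The obstacle is that, without restarts, a sample need not impose a new condition on the unknowns. Earlier impulses may have moved two candidates into states that the next several impulses cannot separate. We prove that reaching such a position costs at least as many conditions as it saves afterwards. The reason is that an impulse acts as a flow, which is what the factor $1/k!$ found in \cite{CVG} expresses.

The outline is as follows. Section~\ref{sec:back} collects the background. In section~\ref{sec:zeros} we bound the number of vanishing samples along a generic train. The bound is applied to analytic systems in section~\ref{sec:an} and to bilinear systems in section~\ref{sec:bil}, where its sharpness is also derived. Section~\ref{sec:concl} contains the conclusions.

\section{Background on impulse responses}\label{sec:back}
We first recall the action of an impulse and then describe the experiment.

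\subsection{Response to a single impulse}
Apply the input $u=\mu/\varepsilon$, $\mu\in\R^m$, to \eqref{eq:an} for a time $\varepsilon$. After rescaling time, this pulse acts as the time-one flow of $\varepsilon f+\sum_j\mu_jg_j$. In the limit $\varepsilon\to0$ one obtains the \emph{jump map} $J_\mu$, the time-one flow of $\sum_j\mu_jg_j$ (cf.\ \cite{BR}). For \eqref{eq:bil} this is the formula of \cite{CVG}:
\begin{equation}\label{eq:jump}
J_\mu x=\eu^{N(\mu)}x+\sum_{k=1}^\infty\frac{N(\mu)^{k-1}}{k!}B\mu,\qquad N(\mu)=\sum_{j=1}^m\mu_jN_j .
\end{equation}
Whenever $J_\mu x$ is defined, the flow property gives
\begin{equation}\label{eq:group}
J_{\sigma\mu}x=J_{(\sigma-1)\mu}J_\mu x,\qquad 0\le\sigma\le1.
\end{equation}
We write $\Phi_t$ for the flow of $f$. For fixed $x$, the domain of $t\mapsto\Phi_tx$ is an open interval, and the domain of $\mu\mapsto J_\mu x$ is open and star-shaped about $0$. Both are therefore connected.

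\subsection{Response to an impulse train}
A \emph{train} of length $K$ is a tuple $a=(\mu_1,t_1,\dots,\mu_K,t_K)$ of amplitudes $\mu_k\in\R^m$ and pauses $t_k>0$. From an initial state $x_0$ it produces the states and \emph{samples}
\begin{equation}\label{eq:train}
x_k=\Phi_{t_k}J_{\mu_k}x_{k-1}\quad(1\le k\le K),\qquad y_k=h(x_k)\quad(0\le k\le K).
\end{equation}
If a solution escapes, only the samples that exist are considered. ``Almost every train'' refers to Lebesgue measure, and $K$ is arbitrary unless it is specified.

Two states are \emph{distinguishable} if some piecewise constant input produces different outputs from them. Let $\mathcal O$ consist of the components of $h$ and all their iterated Lie derivatives along $f,g_1,\dots,g_m$. For analytic systems, two states are distinguishable if and only if a function in $\mathcal O$ separates them \cite{Isidori,WS}. Two systems \eqref{eq:bil} are \emph{equivalent} if they have the same input-output map, i.e.\ the same Volterra kernels.

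\begin{remark}[Samples that carry no information]\label{rem:chain}
Consider the system
\[
\dot\xi_1=u,\qquad \dot\xi_{2i}=\xi_{2i-1},\qquad \dot\xi_{2i+1}=u\,\xi_{2i}\quad(1\le i\le q),\qquad y=\xi_{2q+1},
\]
started at zero. After $k$ impulses and pauses, only $\xi_1,\dots,\xi_{2k}$ can be nonzero. The response to every train with at most $q$ impulses thus vanishes, although the step response does not.
\end{remark}

\subsection{Zero sets of analytic functions}
All manifolds are real-analytic and second countable. A \emph{zero set} is the set of common zeros of a family of analytic functions defined on the whole manifold. Besides Sard's theorem and the constant rank theorem, we use two standard facts.
\begin{itemize}
\item[(F1)] If an analytic map on a connected manifold sends a nonempty open subset into a zero set, then its entire image lies in that set. Such a map attains its maximal rank on an open dense subset.
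\item[(F2)] The common zeros of finitely many analytic functions form a countable union of analytic submanifolds \cite{BM}.
\end{itemize}

\section{Zeros of the impulse train response}\label{sec:zeros}
In this section, $f,g_1,\dots,g_m$ are analytic vector fields on a $d$-dimensional manifold $Q$, and $\eta\colon Q\to\R^p$ is an analytic output. Later, $Q$ will be a space of pairs and $\eta$ the difference of two outputs.

\subsection{Depth of a state}
To quantify the effect in Remark~\ref{rem:chain}, put $Y_{-1}=Q$, $Y_0=\{\eta=0\}$ and, for $i\ge0$,
\begin{equation}\label{eq:Y}
Y_i^+=\{z:\Phi_tz\in Y_i\text{ for all }t\},\qquad Y_{i+1}=\{z:J_\mu z\in Y_i^+\text{ for all }\mu\}.
\end{equation}
Here $t\in\R$ and $\mu\in\R^m$ range over all values for which the flows are defined. Then
\[
Y_0\supseteq Y_0^+\supseteq Y_1\supseteq Y_1^+\supseteq\cdots,
\]
and each $Y_i^+$ is invariant under $\Phi_t$ in both time directions. All these sets are zero sets. Indeed, an analytic function vanishes along an integral curve exactly when it vanishes at the starting point together with its repeated Lie derivatives along the field.

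We say that $z$ has \emph{depth} $i\ge-1$ if $z\in Y_i\setminus Y_{i+1}$. The remaining states form the closed set $Y_\infty=\bigcap_iY_i$. It is invariant under all $\Phi_t$ and $J_\mu$. Consequently,
\begin{equation}\label{eq:Yinf}
\eta\text{ and all its iterated Lie derivatives vanish on }Y_\infty .
\end{equation}

The first lemma says that deep states are rare. Its proof follows the dimension-raising argument of accessibility theory \cite{Krener}.

\begin{lemma}\label{lem:dim}
A nonempty submanifold of $Q$ whose points all have depth $i$ has dimension at most $d-i-1$.
\end{lemma}
\begin{proof}
The case $i=-1$ is trivial. Let $i\ge0$, and let $S$ be such a submanifold, which we may take connected. The map $\Psi(z,\mu,t)=\Phi_tJ_\mu z$, $z\in S$, has a connected domain. Its image lies in $Y_{i-1}$, but it is not contained in $Y_i$. By (F1), the closed set $\Psi^{-1}(Y_i)$ has no interior.

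The rank of $\Psi$ is at least $\dim S$ everywhere. If it were always equal to $\dim S$, then by the constant rank theorem $\Psi$ would map a neighborhood of $(z,0,0)$ into $S\subseteq Y_i$. This has just been excluded. Hence the rank exceeds $\dim S$ at some point outside $\Psi^{-1}(Y_i)$. The image of $\Psi$ then contains a submanifold of dimension $\dim S+1$ and depth $i-1$, and the claim follows by induction.
\end{proof}

The second lemma says that an impulse can lead to a deep state only if its amplitude satisfies correspondingly many conditions.

\begin{lemma}\label{lem:imp}
Let $H\subseteq\R^m$ be a nonempty submanifold of codimension $c\le i$, and suppose that $J_\mu z\in Y_i^+$ for all $\mu\in H$. Then $z\in Y_{i+1-c}$.
\end{lemma}
\begin{proof}
For $c=0$ this follows from (F1) and \eqref{eq:Y}. Let $c\ge1$, so that $i\ge1$. Since $J_\mu z\in Y_i$, equations \eqref{eq:group} and \eqref{eq:Y} give
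\begin{equation}\label{eq:ray}
J_{\sigma\mu}z\in Y_{i-1}^+\qquad\text{for }\mu\in H,\ 0\le\sigma\le1.
\end{equation}
Taking $\sigma=0$ yields $z\in Y_{i-1}$, which settles all $c\ge2$.

For $c=1$ there are two cases. If some vector $\mu\in H$ is not tangent to $H$ at the point $\mu$, then the points $\sigma\mu$ in \eqref{eq:ray} cover an open subset of $\R^m$. The case $c=0$ then gives $z\in Y_i$. Otherwise the radial vector field is tangent to $H$ everywhere. For fixed $\mu\in H$ we then have $\sigma\mu\in H$ for $\sigma$ near $1$. By (F1), the curve $\sigma\mapsto J_{\sigma\mu}z$ lies entirely in $Y_i^+$, and again $z\in Y_i$.
\end{proof}

\subsection{Derivation of the counting inequality}
Let $S\subseteq Q$ be a submanifold of initial states, and let $e\ge0$ be an integer such that, for all $i\ge-1$,
\begin{equation}\label{eq:hyp}
\text{every nonempty submanifold of $S$ of depth $i$ has dimension at most }e-i-1.
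\end{equation}
By Lemma~\ref{lem:dim}, the value $e=d$ is always admissible. Fix $K$ and $I\subseteq\{0,\dots,K\}$. Let $W$ be the set of pairs $(z_0,a)$ such that $z_0\in S\setminus Y_\infty$, the states $z_1,\dots,z_K$ produced by the train $a$ exist, and $\eta(z_k)=0$ for $k\in I$. We assume that the projection of $W$ to the space of trains is not a null set, and we derive $|I|\le e$.

\subsubsection*{Analytic choice of the initial state}
The set $W$ is defined by finitely many analytic equations in an open subset of $S\times\R^{(m+1)K}$. By (F2) and Sard's theorem, the projection is a submersion at some point of a submanifold contained in $W$. Hence there are an open ball $U$ of trains and an analytic map $z_0\colon U\to S$ with $(z_0(a),a)\in W$. The states
\[
z_k^+=J_{\mu_k}z_{k-1},\qquad z_k=\Phi_{t_k}z_k^+
\]
are then analytic functions of $a\in U$. We attach the following numbers to them:
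\begin{itemize}
\item $\ell_k$ is the supremum of all $i$ with $z_k(U)\subseteq Y_i$;
\item $\rho_k$ is the maximal rank of the derivative of $z_0$ with respect to $(\mu_{k+1},t_{k+1},\dots,\mu_K,t_K)$;
\item $\rho_k^+$ is the maximal rank of the derivative of $z_0$ with respect to these variables together with $t_k$.
\end{itemize}
Thus $\ell_0$ is finite, $\ell_k\ge0$ for $k\in I$, and $\rho_K=0$. We shrink $U$ so that all these ranks are constant and every $z_0(a)$ has depth $\ell_0$. By (F1), this is possible and changes none of the numbers. The image of $z_0$ contains a submanifold of dimension $\rho_0$, so \eqref{eq:hyp} gives
\begin{equation}\label{eq:start}
\rho_0+\ell_0+1\le e.
\end{equation}

Now fix $k\ge1$ and write
\[
c'=\rho_{k-1}-\rho_k^+\in\{0,\dots,m\},\qquad c''=\rho_k^+-\rho_k\in\{0,1\},\qquad c_k=c'+c''.
\]
Suppose that $z_k(U)\subseteq Y_i$ for some $i\ge c_k$. We follow this inclusion backwards through the pause and the impulse.

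\subsubsection*{Action of the pause}
Let $c''=0$ and $a\in U$. Consider the trains near $a$ that have the same entries $\mu_1,t_1,\dots,\mu_k$ and the same value of $z_0$. By the constant rank theorem they form a manifold, on which $z_k^+$ is constant. Since $\rho_k^+=\rho_k$, this manifold has a tangent vector at $a$ with nonzero $t_k$-component. Hence $\Phi_tz_k^+(a)\in Y_i$ for an interval of values $t$, and (F1) gives $z_k^+(a)\in Y_i^+$.

Let $c''=1$. Then $i\ge1$ and $z_k(a)\in Y_{i-1}^+$. As this set is invariant under $\Phi_t$, it also contains $z_k^+(a)$. In both cases,
\begin{equation}\label{eq:pause}
z_k^+(U)\subseteq Y^+_{i-c''}.
\end{equation}

\subsubsection*{Action of the impulse}
Consider now the trains near $a$ that have the same first $k-1$ impulses and pauses and the same value of $z_0$. They form a manifold on which $z_{k-1}$ is constant. Let $q$ be the number of scalar entries of $a$ after $\mu_k$. The tangent space of this manifold has dimension $m+q-\rho_{k-1}$, and its vectors with zero $\mu_k$-component form a subspace of dimension $q-\rho_k^+$.

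The projection of the manifold to $\mu_k$ therefore has rank $m-c'$, and its image contains a submanifold $H\subseteq\R^m$ of codimension $c'\le i-c''$. By \eqref{eq:pause}, we have $J_\mu z_{k-1}(a)\in Y^+_{i-c''}$ for all $\mu\in H$. Lemma~\ref{lem:imp} yields
\[
z_{k-1}(U)\subseteq Y_{i+1-c_k}.
\]

\subsubsection*{Summation along the train}
We have shown that every $i$ with $z_k(U)\subseteq Y_i$ satisfies $i\le c_k-1$ or $i\le\ell_{k-1}+c_k-1$. Put $\chi_k=1$ if $\ell_k\ge0$ and $\chi_k=0$ if $\ell_k=-1$. Both alternatives imply
\begin{equation}\label{eq:step}
\ell_k\le\ell_{k-1}+(\rho_{k-1}-\rho_k)-\chi_{k-1}.
\end{equation}
In particular, all $\ell_k$ are finite. Summing \eqref{eq:step} over $k=1,\dots,K$ and using $\chi_K\le\ell_K+1$ and \eqref{eq:start}, we obtain
\[
|I|\le\sum_{k=0}^K\chi_k\le\rho_0+\ell_0+1\le e .
\]
There are only finitely many sets $I$. Solutions that escape earlier are covered by applying the argument to the initial parts of the train. This proves:

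\result{\begin{theorem}\label{thm:count}
Let $S$ and $e$ satisfy \eqref{eq:hyp}, for example $S=Q$ and $e=\dim Q$. Then almost every train has the following property: for every $z_0\in S\setminus Y_\infty$, at most $e$ of the samples $\eta(z_0),\eta(z_1),\dots,\eta(z_K)$ vanish.
\end{theorem}}

\section{Impulse train response of analytic systems}\label{sec:an}

\subsection{Derivation of the number of samples}
Take two copies of \eqref{eq:an} with a common input. They form a system on $Q=M\times M$ with the output $\eta(x,\tilde x)=h(x)-h(\tilde x)$. By \eqref{eq:Yinf}, every distinguishable pair lies outside $Y_\infty$. Theorem~\ref{thm:count} applies with $e=2n$.

Next, take the tangent bundle $Q=TM$ with the lifted vector fields, whose flows are the tangent maps of the original flows. Let $\eta(x,v)=\mathrm dh(x)v$. The samples of this system are the derivatives of the $y_k$ with respect to $x_0$ in the direction $v$. The iterated Lie derivatives of $\eta$ are the functions $\mathrm d\varphi(x)v$ with $\varphi\in\mathcal O$. Suppose that the \emph{observability rank condition} holds, i.e.\ the differentials of $\mathcal O$ span every cotangent space. Then \eqref{eq:Yinf} shows that $Y_\infty$ contains no vector $v\ne0$. Theorem~\ref{thm:count} applies again with $e=2n$, so no such $v$ annihilates $2n+1$ of the differentials $\mathrm dy_k$. Together, we obtain:

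\result{\begin{theorem}\label{thm:an}
For every analytic system \eqref{eq:an} with $n$ states, almost every train has the following properties.
\begin{enumerate}
\item Any two distinguishable initial states satisfy $y_k=\tilde y_k$ for at most $2n$ indices $k\ge0$. Hence any $2n+1$ samples separate all distinguishable pairs.
\item If all distinct states are distinguishable and the observability rank condition holds, then any $2n+1$ samples define an injective immersion on the open set of initial states for which they exist.
\end{enumerate}
\end{theorem}}

\begin{remark}[Parameters and faulty samples]
Unknown parameters can be appended as constant states. With $r$ parameters, $2(n+r)+1$ samples suffice. Since the samples need not be consecutive, lost samples can be replaced by later ones. Moreover, $2n+1+2q$ samples determine the state up to indistinguishability even if $q$ unknown ones among them are arbitrarily wrong. Indeed, two states consistent with such a record agree in at least $2n+1$ samples.
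\end{remark}

\subsection{Sharpness of the result}
As for autonomous systems \cite{Aeyels2}, $2n$ samples are not enough in general. Fix any train of length $K=2n-1$. On $\R^n$ let $f=e_1$ and $g_j=0$, and choose $x_0,\tilde x_0$ far apart. Then the $4n$ points $x_k,\tilde x_k$, $0\le k\le K$, and the two points $\Phi_1x_K,\Phi_1\tilde x_K$ are distinct.

By Hermite interpolation, there is a polynomial $h$ that vanishes at the first $4n$ points, takes different values at the last two, and makes the $2n$ vectors $(\nabla h(x_k),-\nabla h(\tilde x_k))$ a basis of $\R^{2n}$. By the implicit function theorem, every nearby train admits a nearby pair of states whose $2n$ samples agree. This pair is still distinguishable.

\section{Impulse train response of bilinear systems}\label{sec:bil}
We now treat the matrices in \eqref{eq:bil} as unknown. Inequivalent systems differ in at least one output. Conversely, a single-output example can be extended by zero outputs. It is therefore enough to derive the results for $p=1$, and we write $C=c^\T$.

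\subsection{Derivation of the number of impulses}\label{sec:upper}
Restricting a system to the smallest subspace that contains the columns of $B$ and is invariant under $A,N_1,\dots,N_m$ gives an equivalent, \emph{span-reachable} system of some order $n_1\le n$. Choose a basis of this subspace successively, each vector being a column of $B$ or the image of an earlier basis vector under $A$ or some $N_j$.

In this basis, $n_1$ of the $(m+1)n_1+m$ columns of $[\,B\ A\ N_1\cdots N_m\,]$ are the unit vectors. There are finitely many such patterns. Each defines an affine space of span-reachable tuples $(A,N_1,\dots,N_m,B)$ of dimension $mn_1^2+mn_1$. Together with $c$, this gives $D(n_1)$ parameters.

Fix two patterns, of orders $n_1,n_2\le n$. The corresponding difference system has order $\hat n=n_1+n_2$, block diagonal dynamics and output vector $\hat c=(c^{(1)},-c^{(2)})$. For an inequivalent pair we have $\hat c\neq0$. Scaling $\hat c$ does not affect which samples agree, so we may take $|\hat c|=1$. The parameters then form a manifold $\Theta$, the product of an affine space and a sphere, with
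\[
\dim\Theta\le2D-1 .
\]
We use $Q=\Theta\times\R^{\hat n}$ with constant parameters, the output $\eta=\hat c^{\,\T}x$, and the initial states $S=\Theta\times\{0\}$.

For fixed dynamics, let $R_l$ be the linear span of all states reached from $0$ by $l$ steps $\Phi_tJ_\mu$ with real $t$ and $\mu$. Since the step with $(\mu,t)=0$ is the identity, these states include $0$, and $R_l$ is also their affine hull. The steps are affine maps, so $R_{l+1}$ is the span of the images of $R_l$. It follows that the chain $0=R_0\subseteq R_1\subseteq\cdots$ increases strictly until it becomes constant.

A point of $S$ has depth $i$ exactly when $\hat c\perp R_i$ and $\hat c\not\perp R_{i+1}$. In that case $R_i\ne R_{i+1}$, and hence
\begin{equation}\label{eq:Ri}
i\le\dim R_i\le\hat n-1 .
\end{equation}
For fixed dynamics, the vectors $\hat c$ of depth $i$ thus lie in a subsphere of codimension at least $i$. Applying the constant rank theorem to the projection onto the dynamics, we see that a submanifold of $S$ of depth $i$ has dimension at most $2D-1-i$. Depth $-1$ does not occur in $S$. Therefore \eqref{eq:hyp} holds with $e=2D$.

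By \eqref{eq:Yinf}, inequivalent pairs lie outside $Y_\infty$. One of the $2D$ zeros allowed by Theorem~\ref{thm:count} is always taken by the sample $k=0$. The union of the exceptional sets over all pairs of patterns is a null set, and we arrive at:

\result{\begin{theorem}\label{thm:bil}
For almost every train, any two inequivalent systems \eqref{eq:bil} of order at most $n$ satisfy $y_k=\tilde y_k$ for at most $2D-1$ indices $k\ge1$. In particular, almost every train of
\[
2D=2mn^2+2(m+1)n
\]
impulses separates all input-output maps of this class.
\end{theorem}}

\begin{remark}[One train for all orders]
Draw an infinite train with independent steps $(\mu_k,t_k)$ from a distribution that has a density. With probability one, Theorem~\ref{thm:bil} holds for its initial parts and for all $n$ simultaneously. The sampled response to this one input then characterizes every system \eqref{eq:bil} with $m$ inputs, whatever its order. No stability, minimality or genericity of the system is required.
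\end{remark}

\subsection{Derivation for a fixed system under test}
Now fix the first system and let only the second one vary, within a pattern of order $n_2$. The vector $\hat c$ is no longer normalized, so $\dim\Theta=D(n_2)$.

The projection of $R_i$ to the second block is the corresponding space of the second system. That system is span-reachable, so its chain increases strictly until it fills $\R^{n_2}$. The projection therefore has dimension at least $\min(i,n_2)$, and the condition $\hat c\perp R_i$ prescribes $c^{(2)}$ on it. As before, a submanifold of $S$ of depth $i$ has dimension at most
\begin{equation}\label{eq:fixed}
D(n_2)-\min(i,n_2)\le D-\min(i,n).
\end{equation}

\subsubsection*{Single-input case}
For $m=1$ the maps $J_\mu$ form a group. Let $R_l^-$ be the span of all $J_\mu R_{l-1}$. The members of the chain $R_0\subseteq R_1^-\subseteq R_1\subseteq R_2^-\subseteq\cdots$ are invariant alternately under all $\Phi_t$ and under all $J_\mu$. If two consecutive members agree, the chain is constant from there on. Depth $i$ thus requires $2i+1\le\hat n$, so $i<n$. By \eqref{eq:fixed}, condition \eqref{eq:hyp} holds with $e=D+1$.

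\subsubsection*{Multi-input case}
In general, \eqref{eq:Ri} gives $i\le2n-1$, so $\min(i,n)\ge i-n+1$. Condition \eqref{eq:hyp} holds with $e=D+n$. Discounting the sample $k=0$ in both cases, we obtain:

\result{\begin{theorem}\label{thm:one}
Fix a system \eqref{eq:bil} of order at most $n$. For almost every train of $D+n$ impulses, every system of order at most $n$ with the same samples is equivalent to it. For $m=1$, the same holds with $D+1=(n+1)^2$ impulses.
\end{theorem}}

Here the exceptional set of trains may depend on the fixed system.

\subsection{Sharpness of the number of impulses}
We construct a train of length $2D-1$ and two systems whose samples agree, in such a way that the agreement survives perturbations of the train. We use the following theorem of Ax \cite{Ax}: \emph{if holomorphic germs $\varphi_1,\dots,\varphi_r$ in one variable are linearly independent over $\Q$ modulo constants, then the field generated over $\C$ by the $\varphi_i$ and the $\eu^{\varphi_i}$ has transcendence degree at least $r+1$.}

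\subsubsection*{Choice of the systems}
Consider pairs of systems of order $n$ with diagonal $A^{(s)}$ and with $c^{(s)}=(1,\dots,1)^\T$, $s=1,2$. The remaining entries form a vector $\theta\in\R^{2D}$. In this subsection, $A,N_j,B,\hat c$ denote the data of the difference system, and $b_j$ is the $j$-th column of $B$.

We choose a base point at which the blocks $N_j^{(s)}$ and $B^{(s)}$ have positive entries. Let $\bar\lambda^{(s)}$ be the largest eigenvalue of $A^{(s)}$ and $\bar\nu_j^{(s)}$ the Perron root of $N_j^{(s)}$. We require, for all $j$,
\begin{equation}\label{eq:perron}
\bar\lambda^{(1)}>\bar\lambda^{(2)},\qquad
\alpha_j:=\frac{\bar\nu_j^{(2)}-\bar\nu_j^{(1)}}{\bar\lambda^{(1)}-\bar\lambda^{(2)}}>0,\qquad
\alpha_j\bar\lambda^{(1)}+\bar\nu_j^{(1)}<0 .
\end{equation}
These conditions are open, and they hold for $(\bar\lambda^{(1)},\bar\lambda^{(2)},\bar\nu_j^{(1)},\bar\nu_j^{(2)})=(-2,-3,1,2)$. We may therefore also take the entries of $\theta$ algebraically independent over $\Q$. The two systems have different first Volterra kernels, so they and all nearby pairs are inequivalent.

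For each channel $j$, the eigenvalues $\lambda_1,\dots,\lambda_{2n}$ of $A$ and $\nu_1,\dots,\nu_{2n}$ of $N_j$ are then algebraically independent. Moreover, $w_j=N_j^{-1}b_j$ is a cyclic vector of $N_j$, since the failure of this property is a nontrivial polynomial condition over $\Q$. Fix $\varepsilon_0>0$ such that $x+w_j$ is cyclic for $N_j$ whenever $|x|<\varepsilon_0$, for all $j$.

\subsubsection*{Curve of equal outputs}
Let $x\ge0$ with $|x|<\varepsilon_0$. Fix a channel $j$ and omit its index. An impulse $\tau e_j$ followed by a pause $t$ gives, by \eqref{eq:jump},
\begin{equation}\label{eq:xplus}
x^+(\tau)=\eu^{\tau N}(x+w)-w=\sum_{l=1}^{2n}\eu^{\nu_l\tau}v_l-w,\qquad
y(\tau,t)=\sum_{i=1}^{2n}\hat c_i\,\eu^{\lambda_it}x_i^+(\tau).
\end{equation}
Since $x+w$ is cyclic, the eigenvectors $v_l$ form a basis of $\C^{2n}$.

Write $y=y^{(1)}-y^{(2)}$. By the Perron--Frobenius theorem, the block $s$ of $\eu^{-\bar\nu^{(s)}\tau}x^+(\tau)$ tends to a positive vector. Hence, as $\min(\tau,t)\to\infty$,
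\[
\log y^{(s)}=\bar\nu^{(s)}\tau+\bar\lambda^{(s)}t+\mathrm{const}+o(1),\qquad
\partial_t\log y^{(s)}=\bar\lambda^{(s)}+o(1).
\]
For all large $\tau$, the equation $y=0$ thus has an analytic solution $t(\tau)=\alpha\tau+O(1)$. We call its graph $\Gamma_j$. On $\Gamma_j$ the new state is positive, and the sum of its entries is $2y^{(1)}$. By \eqref{eq:perron}, it tends to zero as $\tau\to\infty$.

The function $t(\tau)$ is not affine. To see this, put $\nu_0=0$ and expand $y$ into terms $\eu^{\lambda_it+\nu_l\tau}$. At least four coefficients are nonzero, because the $v_l$ form a basis and both blocks of $w$ are nonzero. On a line of slope $\alpha\ne0$, two terms can cancel only if
\[
\alpha=\frac{\nu_{l'}-\nu_l}{\lambda_i-\lambda_{i'}} .
\]
By algebraic independence, this holds for at most one pair $\{(i,l),(i',l')\}$. So $y$ cannot vanish on such a line.

\subsubsection*{Relations on the curve}
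Since $t(\tau)$ is not affine, the $4n$ functions $\lambda_it(\tau)$ and $\nu_l\tau$ are linearly independent over $\Q$ modulo constants. Put $E_i=\eu^{\lambda_it}$ and $F_l=\eu^{\nu_l\tau}$. By Ax's theorem, the polynomial relations among the $4n+2$ functions $t,\tau,E_i,F_l$ on $\Gamma_j$ form a prime ideal of height at most one. By \eqref{eq:xplus}, this ideal contains
\[
P=\sum_{i=1}^{2n}\hat c_iE_iL_i(F),
\]
where the affine form $L_i$ represents $x_i^+$. The polynomial $P$ is linear in $E$, and the $2n\ge2$ forms $L_i$ have independent linear parts. Hence $P$ is irreducible, and it generates the ideal.

\subsubsection*{Variation of the parameters}
Suppose now that $x$ was reached from $0$ by $k\ge1$ steps, each with a positive impulse in one channel and a positive pause. Then $x>0$. Let a prime denote the derivative in a direction $\theta'\in\R^{2D}$, with the train held fixed. We claim:
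\begin{equation}\label{eq:claim}
\text{if $y'=0$ on $\Gamma_1,\dots,\Gamma_m$, then }A'=0,\ N_j'=0\text{ for all }j,\text{ and }B'\in\R B.
\end{equation}

Fix a channel again. By the formula $(\eu^{\tau N})'=\int_0^\tau\eu^{(\tau-\sigma)N}N'\eu^{\sigma N}\,\mathrm d\sigma$, each $(x_i^+)'$ is a linear combination $\tilde L_i$ of the monomials $1$, $F_l$ and $\tau F_l$. Thus $y'$ is represented by
\[
\sum_{i=1}^{2n}\hat c_iE_i\big(t\lambda_i'L_i+\tilde L_i\big).
\]
This polynomial is a multiple of $P$. Comparing degrees in $E$, in $F$ and in $(t,\tau)$, the factor has the form $\gamma_0+\gamma_1t+\gamma_2\tau$. It follows that $\lambda_i'=\gamma_1$ and $\tilde L_i=(\gamma_0+\gamma_2\tau)L_i$ for all $i$. The monomial $\tau$ does not occur in $\tilde L_i$, and $w\ne0$, so $\gamma_2=0$. We conclude that
\[
A'=\gamma_1I,\qquad (x^+)'=\gamma_0x^+ .
\]
Differentiating $\partial_\tau x^+=Nx^++b$ now gives $N'x^+(\tau)+b'=\gamma_0b$ for all $\tau$. By \eqref{eq:xplus}, this forces $N'=0$ and $b'=\gamma_0b$. At $\tau=0$ we also find $x'=\gamma_0x$. As $x\ne0$, the number $\gamma_0$ is the same for all channels.

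It remains to show that $\gamma_1=0$. The variation $B'=\gamma_0B$ contributes $\gamma_0x$ to $x'$. The variation $A'=\gamma_1I$ contributes $\gamma_1\zeta_k$, where
\[
\zeta_0=0,\qquad \zeta_l=t_lx_l+\eu^{At_l}\eu^{N(\mu_l)}\zeta_{l-1}.
\]
Since $\zeta_k>0$, the equation $x'=\gamma_0x$ gives $\gamma_1=0$. This proves \eqref{eq:claim}.

\subsubsection*{Construction of the train}
We choose the steps one at a time on the curves $\Gamma_j$ belonging to the current state. Each point is taken so far out that the new state has norm less than $\varepsilon_0$. All samples of the difference system then vanish. We also arrange that their gradients with respect to $\theta$ are linearly independent.

The first gradient is nonzero, because scaling $B^{(1)}$ alone changes $y$ at the rate $y^{(1)}>0$. Suppose that $k$ steps have been chosen, $1\le k\le2D-2$. The common kernel of their gradients has dimension at least two. It therefore contains a direction $\theta'$ outside the line described in \eqref{eq:claim}. For this direction, $y'$ does not vanish identically on some $\Gamma_j$. By analyticity, $y'\ne0$ at points arbitrarily far out on $\Gamma_j$. Taking such a point as the next step adds an independent gradient.

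After $2D-1$ steps, the derivative of the sample vector with respect to $\theta$ is surjective. By the implicit function theorem, every nearby train admits a nearby $\theta$ for which all samples vanish. We have shown:

\result{\begin{theorem}\label{thm:sharp}
For all $m,n,p\ge1$ there is a nonempty open set of trains of length $2D-1$, on each of which two inequivalent systems \eqref{eq:bil} of order $n$ have identical samples. Hence $2D$ is the smallest length for which almost every train separates all input-output maps of order at most $n$.
\end{theorem}}

\subsection{Connections and final remarks}

\begin{remark}[Other impulse experiments]\label{rem:lower}
Special trains, restarts and continuous recording can improve Theorem~\ref{thm:bil} only by a bounded factor. Any fixed collection of trains that separates all systems of order at most $n$ contains at least $D-n$ impulses in total, even if the entire output is recorded.

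To see this, take $c=e_1$, $e_1^\T A=0$ and $e_i^\T N_1=e_{i+1}^\T$ for $i<n$. This leaves $mn^2+mn=D-n$ free entries. These systems are observable, and they are span-reachable on a nonempty open set of entries. Equivalent systems with both properties are similar \cite{Isidori,SWM}, and the normalization of $c$ and $N_1$ forces the similarity to be the identity. The output is constant between impulses, so $K$ impulses yield $K$ numbers, which depend continuously on the entries. By invariance of domain, injectivity requires $K\ge D-n$.
\end{remark}

\begin{remark}[Pulses of positive width]
A rectangular pulse of area $\mu_k$ and width $\varepsilon_k$ acts as the time-one flow of $\varepsilon_kf+\sum_j(\mu_k)_jg_j$. This is the jump map of a system with the additional channel $g_0=f$. The derivations of Theorems~\ref{thm:an} and~\ref{thm:bil} apply to it with the same manifolds $Q$ and $S$. Both theorems therefore hold, with the same counts, for almost every train $(\varepsilon_k,\mu_k,t_k)_k$ of ordinary pulses.
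\end{remark}

\begin{remark}[Values of the kernels at equal time arguments]
If the Volterra kernels were set to zero at equal time arguments, the jump would be $x+N(\mu)x+B\mu$ instead of \eqref{eq:jump}. This map violates \eqref{eq:group}, and Theorem~\ref{thm:an} would be false. For $\dot x=\theta xu$, $y=x$, with an unknown parameter $\theta$, the first impulse would send all initial states with $\theta=-1/\mu_1$ to zero, where they would remain.
\end{remark}

\section{Conclusions}\label{sec:concl}
We have shown that the response to one generic impulse train characterizes a bilinear system, as the impulse response does in the linear case. With one sample per impulse and zero initial state, the exact generic length for all systems of order at most $n$ is $2mn^2+2(m+1)n$. The underlying counting inequality holds for every analytic control-affine system, where it gives the sharp number of $2n+1$ samples without restarts. These are uniqueness results for exact data. They provide neither a reconstruction algorithm nor explicit bounds on the sensitivity to noise. The shortest specially designed train has a length between $D-n$ and $2D$, and its exact value is not determined here.

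\end{document}
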